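# LEAST ABSOLUTE VALUE, MINIMUM CUTS AND EUCLID'S ALGORITHM

Claude

*Autonomous unpublished manuscript*

Kemperman (1984) gave a max-flow-min-cut algorithm for the best additive $L_1$-approximation to a two-way table, and showed that it can be made to stop on integer data. We show that this guarantee does not extend to real data and cannot be made polynomial. For all $m,n\ge 64$ there are $m\times n$ tables, with one observation per cell, on which the algorithm carries out the subtractive form of Euclid's algorithm. Consequently it can run forever and converge to a non-optimal fit. On integer tables with entries bounded by $W$ it can need $W/2-3$ steps, which is the right order for fixed $m$ and $n$. When the cells carry suitable integer weights, the failure has positive measure: for almost every table in a certain open set the algorithm never stops, and its limit misses the optimal norm by any preassigned factor. In all these examples the minimum cut and the step length are unique at each of the steps in question.

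*AMS subject classifications.* Primary 62J05; secondary 90C35, 65K05.

*Key words and phrases:* Least absolute value, two-way layout, median polish, minimum cut, steepest descent, non-termination, Euclidean algorithm.

**1. Introduction.** Let $\mathbf Z=(z_{ij})$ be an $m\times n$ table, to be approximated in the $L_1$-norm by an additive table $\alpha_i+\beta_j$. The median polish of Tukey (1977) may come to rest at residuals which are not optimal. Kemperman (1984, Section 9) proposed the following remedy. A maximum flow computation either certifies that the residuals are optimal, or produces a minimum cut, consisting of a set of rows and a set of columns. One subtracts a number $\lambda$ from these rows, adds it to these columns, and starts again. The number $\lambda$ is a median, chosen to make the new norm as small as possible. We call this the *cut algorithm*.

For integer data one can keep the residuals integral, and then each step lowers the norm by at least 1. This is Kemperman's proof of termination. It gives at most $mnW$ steps when $|z_{ij}|\le W$. Since each step uses both the best cut and the best $\lambda$, one might expect termination for all real data, or at least convergence to an optimum, and a bound polynomial in $m$, $n$ and $\log W$. Theorem 1 shows that all three expectations are false whenever $m,n\ge64$.

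The tables of Theorem 1 satisfy many exact linear relations. A statistician could therefore still hope that continuously distributed data are safe. Our main result, Theorem 2, rules this out for weighted tables. There is a fixed set of integer weights for which the algorithm fails on almost all of an open set of tables, and hence with positive probability under normal errors. Whether this can also happen with equal weights is not decided here.

Section 2 describes the algorithm as a descent method, and Sections 3 and 4 prove Theorem 1. In Section 5 we run Euclid's algorithm on a system whose graph has no cycles, using a lemma on half-lattice points. In Section 6 the cut algorithm is made to create, out of perturbed data, the exact relations on which it afterwards fails. Section 7 proves Theorem 2.

The closest earlier examples concern the flow computation itself. Ford and Fulkerson (1962) and Zwick (1995) gave non-terminating runs of the augmenting path method. Backman and Huynh (2018) obtained a run which survives almost every small perturbation by simulating Euclid's algorithm, and we borrow that idea from them. In those examples the paths are chosen adversely, and a good rule removes the difficulty. Here every maximum flow is computed exactly. It is the outer iteration that fails, and it has no choices to make.

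Euclidean steepest descent with exact line search can also stall on a nonsmooth convex function; see Wolfe (1975) and Hiriart-Urruty and Lemaréchal (1993, Chapter VIII). For related difficulties with dual directions which need not be steepest, see Tseng and Bertsekas (1987). For steepest *cuts* the results known to us are positive. The method of Hassin (1983) uses the same cuts as Kemperman's, but moves only until the slope first changes, and it terminates for real data; see also Fujishige, Murota and Shioura (2015). Our examples show that replacing this short step by the optimal one destroys termination.

**2. The Cut Algorithm.** Let the weights $\omega_{ij}$ be positive integers and put $\|\mathbf Z\|=\sum\omega_{ij}|z_{ij}|$. This is Kemperman's general layout with $\omega_{ij}$ equal observations in cell $(i,j)$. All medians are taken with these weights. A *line* is a row or a column. We call $\mathbf Z$ *polished* if 0 is the only median of each line. No version of median polish changes such a table.

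It is convenient to work more generally. A *system* is a finite set $V$ of *points* together with a function

$$\Phi(x)=\sum_e w_e\,|c_e-x_{u(e)}+x_{v(e)}|+\sum_{v\in V}\gamma_vx_v,\qquad x\in\mathbb R^V, \tag{2.1}$$

where $w_e>0$, $u(e)\ne v(e)$ and $\sum\gamma_v=0$. Additive constants are ignored. The *term* $e$ has weight $w_e$, datum $c_e$ and *residual* $c_e-x_{u(e)}+x_{v(e)}$. We often use the same letter for a point and its coordinate. A table is the system whose points are its lines, with one term for each cell and no linear part, started at $x=0$. Here $u(e)$ is the row and $v(e)$ the column of the cell.

To *raise* $S\subset V$ by $\lambda$ is to pass from $x$ to $x+\lambda1_S$. The *slope* $\Phi'(x;S)$ is the right derivative of $\Phi(x+\lambda1_S)$ at $\lambda=0$. A *cut step* takes a set of smallest slope, provided that this slope is negative, and raises it by a $\lambda$ which minimizes $\Phi$.

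For a table this is exactly Kemperman's step. Put $\theta_{ij}=1$ if $z_{ij}\ge0$ and $\theta_{ij}=-1$ otherwise. His network has capacity $\sum_j\omega_{ij}\theta_{ij}$ from the source to row $i$, capacity $2\omega_{ij}$ from row $i$ to column $j$ when $z_{ij}=0$, and capacity $\sum_i\omega_{ij}\theta_{ij}$ from column $j$ to the sink. Comparing the contributions of each cell, one finds that the cut with $S$ on the source side has capacity

$$\sum_{i,j}\omega_{ij}\theta_{ij}+\Phi'(0;S).$$

Thus minimum cuts are sets of smallest slope. The capacities are nonnegative when $\mathbf Z$ is polished. All cut steps in our tables will be applied to polished residuals, so it is immaterial whether median polish is inserted between them.

*Definition.* The step which raises $S$ by $\lambda>0$ from $x$ is *forced* if

(F1) $S$ is the only minimizer of $\Phi'(x;\cdot)$, and

(F2) $\tau\mapsto\Phi(x+\tau1_S)$ has a negative left derivative and a positive right derivative at $\tau=\lambda$.

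By convexity, a forced step is the only possible cut step from $x$. We shall use three simple facts.

(a) For given weights, linear part and $S$, conditions (F1) and (F2) depend only on the signs ($+$, $0$ or $-$) of the residuals at the two ends of the step.

(b) Since $y_+=(|y|+y)/2$, a system may contain *hinges* $w(u-v-c)_+$. A hinge $H(q-p)_+$ with $p\ge q$ throughout the run will be called a *barrier*. It has nonnegative slope for every set and vanishes along each step. Hence it suffices to verify (F1) without the barriers, and they do not affect the left derivative in (F2). If $p-q$ falls from a positive value to 0 during the step, the barrier adds $H$ to the right derivative.

(c) For any point $t$, the linear part equals $\sum_v\gamma_v(x_v-x_t)$. On a given bounded set, each nonzero summand agrees up to a constant with a term of weight $|\gamma_v|$ and sufficiently large datum. Thus the linear part can be replaced by terms without changing a bounded run of forced steps.

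**3. Euclid's Algorithm on Eight Points.** Let $a>b>0$ and $(a_0,b_0)=(a,b)$. As long as $a_k>b_k$, let $a_{k+1}\ge b_{k+1}$ be the numbers $a_k-b_k$ and $b_k$ in decreasing order. This continues forever if $a/b$ is irrational. The sum $a_k+b_k$ decreases by $b_k$ at each step, so

$$\textstyle\sum_k b_k\le a+b. \tag{3.1}$$

Define triples $d^{(k)}$ by

$$d^{(0)}=(0,b,a),\qquad d_i^{(k+1)}=|d_i^{(k)}-b_k|\quad(i=1,2,3). \tag{3.2}$$

Then $d^{(k)}$ is a permutation of $(0,b_k,a_k)$.

Take points $p_1,p_2,p_3,q_1,q_2,q_3,s,t$ and a number $W>a+b$, and put

$$\Phi=\sum_{i<j}\big(|p_i-p_j|+|q_i-q_j|\big)+\sum_i\big(3|p_i-q_i|+2|p_i-q_i-W|\big)+4|s-t-W|. \tag{3.3}$$

Start from $p_i=-q_i=d^{(0)}_i/2$ and $s=t=0$.

LEMMA 1. *As long as $a_k>b_k$, step $k+1$ for the system (3.3) is forced and has length $b_k$.*

*Proof.* We show by induction that after $k$ steps $p_i-q_i=d_i^{(k)}$, the sum $p_i+q_i$ does not depend on $i$, and $s-t=b_0+\dots+b_{k-1}$. Near such configurations $p_i-q_i<W$ and $s-t<W$. There $\Phi$ equals, up to a constant,

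$$\sum_{i<j}\big(|p_i-p_j|+|q_i-q_j|\big)+\sum_i(p_i-q_i)-4(s-t) \tag{3.4}$$

plus the barriers $6(q_i-p_i)_+$.

By symmetry assume that $d^{(k)}=(0,b_k,a_k)$. Then $p_1<p_2<p_3$ and $q_1>q_2>q_3$. The partial derivatives of (3.4) are $(-1,1,3)$ at the $p_i$, $(1,-1,-3)$ at the $q_i$, and $(-4,4)$ at $(s,t)$. So the unique steepest set is $S=\{p_1,q_2,q_3,s\}$, with slope $-9$.

Raising $S$ by $\tau$ adds $\tau$ to each $p_i+q_i$ and turns the differences into $(\tau,b_k-\tau,a_k-\tau)$. The derivative of (3.4) along this ray increases by 4 at $\tau=b_k/2$, by 4 at $\tau=a_k/2$, and nowhere else. Hence the derivative of $\Phi$ is at most $-1$ before $\tau=b_k$. Just after $b_k$ the second barrier acts, and the derivative is at least $-9+4+6=1$. The step is therefore forced, and it leads to $d^{(k+1)}$. □

**4. Tables with One Observation per Cell.**

THEOREM 1. *Let $m,n\ge64$ and let all weights equal 1.*

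(i) *There is an $m\times n$ table on which the cut algorithm makes infinitely many steps and converges to a non-optimal table of residuals.*

(ii) *For each integer $W\ge7$ there is an $m\times n$ integer table with $|z_{ij}|\le W$ on which it makes at least $W/2-3$ steps.*

*All these steps are forced, and the tables before and after them are polished.*

*Remark.* Together with Kemperman's bound $mnW$, part (ii) shows that his algorithm, run with integer medians, has a worst case of exact order $W$ for fixed $m,n\ge64$. This is exponential in the number of digits of the data.

*Proof.* We embed (3.3) in a table. Give each of the eight points $v$ a group $R_v$ of consecutive rows and a group $C_v$ of consecutive columns. All groups have size 8, except that $R_t$ and $C_t$ take the remaining $m-56$ rows and $n-56$ columns. Fill the blocks $R_v\times C_v$ with zeros, and all other cells with the *fillers* $(-1)^{i+j}W$.

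Split each term of (3.3) into terms of weight 1, and orient them as follows. The two triangles are oriented cyclically. The three copies of $|p_i-q_i|$ have $u(e)=p_i$, the two copies of $|p_i-q_i-W|$ have $u(e)=q_i$, and the four copies of $|s-t-W|$ have $u(e)=s$. Each point now occurs at most four times as $u(e)$ and at most four times as $v(e)$. We can therefore choose for each $e$ a $2\times2$ square of adjacent cells in $R_{u(e)}\times C_{v(e)}$, so that no two squares share a line. Overwrite each square with the initial residual of its term. All entries are at most $W$ in absolute value.

Call a set of lines *regular* if it is a union of sets $R_v\cup C_v$. Suppose that only regular sets have been raised, by a total of at most $a+b<W$. Then the diagonal blocks are still zero and the fillers have kept their signs. Every off-diagonal block has equally many fillers of each sign. So, under such moves, the norm of the table is $4\Phi$ plus a constant.

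In any line, the signs of the fillers add up to $0$ or $\pm1$, at most two cells belong to squares, and at least eight cells belong to a zero block. It follows that the table is polished. It also follows that adding one line to a set, or removing one, changes the contribution of the off-diagonal blocks to the slope by at most 3.

We claim that every steepest set $S$ is regular. Suppose that $S$ contains some but not all lines of $R_v\cup C_v$, say a fraction $\sigma$ of the rows and a fraction $\tau$ of the columns. The zero block contributes $|R_v||C_v|(\sigma+\tau-2\sigma\tau)$ to the slope. If $\sigma+\tau\le1$, this is at least

$$|R_v||C_v|(\sigma+\tau)/2\ge4N,$$

where $N=\sigma|R_v|+\tau|C_v|$ is the number of lines involved. Removing these lines from $S$ lowers the slope by at least $4N-3N>0$. If $\sigma+\tau>1$, the same estimate with $1-\sigma$ and $1-\tau$ shows that adding the missing lines lowers the slope. This proves the claim. By (3.1), the forced steps of Lemma 1 are thus forced steps for the table.

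For (i), take $a/b$ irrational. The steps never end, and their total length is at most $a+b$, so the residuals converge. In the limit we still have $s-t<W$, and the set $R_s\cup C_s$ has slope $-16$. Hence the limit is not optimal.

For (ii), take $b=2$ and $a=2\lfloor(W-3)/2\rfloor$. The table is integral, and Lemma 1 gives $a/2-1\ge W/2-3$ steps. □

**5. Euclid's Algorithm on a Forest.** The triangles in (3.3) serve to recognize which of the differences $p_i-q_i$ is zero. They depend on the data adding up to exactly zero around a cycle, a property which a perturbation destroys. On a forest, by contrast, any change of the data can be absorbed into the coordinates. We therefore replace the triangles by comparisons with some auxiliary numbers.

In this section $a>2b>0$ and $a/b$ is irrational. For $r>0$ put $r^{(0)}=r$ and $r^{(k+1)}=|r^{(k)}-b_k|$. Let $\mathcal R$ consist of the seven numbers

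$$\frac a2,\qquad \frac b2,\qquad \frac{a\pm b}2,\qquad a-\frac b2,\qquad \frac a2\pm b. \tag{5.1}$$

Write $\Lambda=\mathbb Za+\mathbb Zb$ and $\Lambda^*=\frac12\Lambda\setminus\Lambda$.

LEMMA 2. *For every $k$, all the numbers $r^{(k)}$ with $r\in\mathcal R$ lie in $\Lambda^*$, and at least one of them equals $b_k/2$.*

*Proof.* The set $\Lambda^*$ contains $\mathcal R$ and is invariant under change of sign and translation by $\Lambda$. This gives the first assertion.

Define $\psi(\xi a+\eta b)=\eta$ for rational $\xi,\eta$. We have $\psi(a_k)\psi(b_k)\le0$ for all $k$, since this holds for $k=0$ and is preserved when $a_k$ is replaced by $a_k-b_k$. Hence

$$N_k:=|\psi(a_k)|+|\psi(b_k)|=|\psi(a_k-b_k)|.$$

Put

$$E(y,z)=\{r\in\Lambda^*:\ 0<r<y,\ |\psi(r)-\psi(y)|\le|\psi(z)|\},$$

and let $E_k=E(a_k,b_k)\cup E(b_k,a_k)$. The two intervals allowed for $\psi(r)$ in $E_k$ meet at $\psi(a_k)+\psi(b_k)$, and their union is $[-N_k,N_k]$. Therefore

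$$r\in\Lambda^*,\quad 0<r<b_k,\quad|\psi(r)|\le N_k\quad\Longrightarrow\quad r\in E_k. \tag{5.2}$$

We claim that each $r'\in E_{k+1}$ equals $|r-b_k|$ for some $r\in E_k$. If $r'\in E(a_k-b_k,b_k)$, then $r=r'+b_k$ lies in $E(a_k,b_k)$. If $r'\in E(b_k,a_k-b_k)$, then $r=b_k-r'$ satisfies the hypotheses of (5.2). This proves the claim.

Since $a_k,b_k$ is a basis of $\Lambda$, we have $b_k/2\in\Lambda^*$, and (5.2) gives $b_k/2\in E_k$. Applying the claim $k$ times, we find $r\in E_0$ with $r^{(k)}=b_k/2$. Finally, $E_0$ consists of the numbers $\xi a+\eta b\in\Lambda^*$ which lie in $(0,a)$ and have $|\eta|\le1$. Inspecting $\eta=0,\pm\frac12,\pm1$, and using $a>2b$, one obtains exactly the list (5.1). □

To each of the six points $v\in\{p_1,p_2,p_3,q_1,q_2,q_3\}$ attach fourteen pairs $(g,h)$ of new points, two pairs for each $r\in\mathcal R$. Put

$$F=\sum_v\ \sum_{(g,h)\text{ attached to }v}\big(|v-g|+2|g-h|\big)-\sum_i(p_i-q_i). \tag{5.3}$$

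Together with the three edges $p_iq_i$, the terms of $F$ form three trees. We say that these 174 points are in *state $k$* if

* all the sums $p_i+q_i$ and $g+h$ are equal,
* $p_i-q_i=d_i^{(k)}$ for $i=1,2,3$, and
* for each $v$ and $r$, the two corresponding pairs have $g-h=r^{(k)}$ and $g-h=-r^{(k)}$, in some order.

LEMMA 3. *In state $k$, no term of $F$ vanishes and no partial derivative of $F$ is zero. The set $S$ of points with negative derivative contains $p_i$ but not $q_i$ if $d_i^{(k)}=0$, and $q_i$ but not $p_i$ otherwise. Raising $S$ by $b_k$ leads to state $k+1$.*

*Proof.* After a translation, $p_i=-q_i=d_i^{(k)}/2$ and $g=-h=\pm r^{(k)}/2$. No term vanishes, because $d_i^{(k)}\in\Lambda$ while $r^{(k)}\notin\Lambda$. In each pair the weight 2 dominates, so the lower point has a negative derivative and the upper point a positive one. Further,

$$\frac{\partial F}{\partial p_i}=-\frac{\partial F}{\partial q_i}=2\,\#\{r\in\mathcal R:\ r^{(k)}<d_i^{(k)}\}-1.$$

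This equals $-1$ if $d_i^{(k)}=0$. Otherwise $d_i^{(k)}\ge b_k$, and it is at least 1 by Lemma 2.

Raising $S$ by $b_k$ therefore adds $b_k$ to all the sums and changes $p_i-q_i$ according to (3.2). It replaces each difference $y=g-h$ by $y-b_k\operatorname{sgn}y$. The result is state $k+1$. □

Put $\mu=a/4$ and $\nu=b/4$. By (5.1), state 0 with common sum $a+b$ can be written as

$$x_v=\xi_v\mu+\eta_v\nu,\qquad \xi_v,\eta_v\in\{0,1,2,3,4\}. \tag{5.4}$$

The coefficients do not depend on $a$ and $b$, and they satisfy $\xi_{p_i}\ge\xi_{q_i}$ and $\eta_{p_i}\ge\eta_{q_i}$.

**6. Removing the Perturbations.** State 0 is still a very special configuration. We now add terms which compel the algorithm to construct it. The algorithm will first collapse each tree to a single position, which erases the perturbations. It will then spread the points out again, by steps whose lengths are exact copies of two numbers $\mu$ and $\nu$.

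LEMMA 4. *There exist a system with integer weights and integer linear coefficients, a starting point, and constants $\varepsilon,C>0$ with the following property. Change each datum by less than $\varepsilon$, in any way which makes the initial residuals linearly independent over the rationals. Then the cut algorithm makes infinitely many steps, all forced, of total length less than $C$.*

*Moreover, the system has two points $s',t'$ which occur only in a linear summand $-2(s'-t')$.*

*Proof.* We first construct the unperturbed system, with $\nu=3$ and $\mu=3\sqrt5$.

(I) *The intended steps.* Add points $y_1,y_1',y_2,y_2'$ to those of (5.3), and call all these points *inner*. Put

$$F_1=F+|y_1-y_1'|+|y_1-y_1'-\nu|+|y_2-y_2'|+|y_2-y_2'-\mu|.$$

The system will also contain the three barriers $H(q_i-p_i)_+$. The terms of $F$, the barriers and the two terms $|y_i-y_i'|$ form a forest of five trees. Root them at $p_1,p_2,p_3,y_1',y_2'$, and start each inner point at minus its depth. The depths are at most 3.

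We prescribe steps $j=1,\dots,T$, with sets $S_j$, lengths $\lambda_j$ and resulting positions $x^j$. The starting point is $x^0$.

* First, take the inner points other than the roots in order of increasing depth. Raise each in turn until it reaches its parent. After this all inner points are at 0.
* Next, for $l=1,2,3,4$, raise the points of (5.4) with $\eta_v\ge l$ by $\nu$. With them raise $y_1$ if $l$ is odd and $y_1'$ if $l$ is even.
* Finally, make four such steps with $\xi_v,\mu,y_2,y_2'$ in place of $\eta_v,\nu,y_1,y_1'$.

These steps keep $p_i\ge q_i$ and end in state 0. During each of them the residual of some term of $F_1$, or of a barrier, passes from a nonzero value to zero. Also $1=\lambda_1\le\dots\le\lambda_T$.

Introduce further points $s,t,s',t',f,f',\ell_1,\dots,\ell_T$. They start at 0, except that $f'$ starts at $1/2$. Extend the sets $S_j$ as follows. The points $s,s'$ are always raised and $t,t'$ never. The point $\ell_j$ is raised in steps $1,\dots,j$. The point $f$ is raised in the odd steps and $f'$ in the even ones.

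In each step, the raised one of $f,f'$ starts strictly below the other and ends strictly above it. Indeed, the successive gaps $\delta_0=1/2$ and $\delta_j=\lambda_j-\delta_{j-1}$ satisfy $0<\delta_j<\lambda_j$, because the lengths are nondecreasing.

(II) *Forcing the sets.* Choose an integer $K$ which bounds the absolute value of every slope of $F_1$, and also the change in such a slope when one point is added to the set. Let $M=K+1$. For inner $v$ and $1\le j\le T$, put

$$\pi_v(j-1)=\begin{cases}-M,&v\in S_j,\\ \phantom{-}M,&v\notin S_j.\end{cases}$$

Put $\pi_v(T)=0$ for the points of $F$, and $\pi_v(T)=M$ for the four points $y_i,y_i'$.

Let $\Psi$ be the sum of $\sum_v\pi_v(0)(v-t)$ and, for each inner $v$ and each $j$, the hinge

$$|\pi_v(j)-\pi_v(j-1)|\cdot\begin{cases}(v-t-c)_+,&v\in S_j,\\ (s-v-c)_+,&v\notin S_j.\end{cases} \tag{6.1}$$

Here $c$ is the value of $v-t$ or $s-v$, respectively, halfway through step $j$. Hinges with coefficient zero are omitted.

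Both $v-t$ and $s-v$ are nondecreasing along the run. So the argument of (6.1) is negative at $x^0,\dots,x^{j-1}$ and positive from $x^j$ on. Moreover, $\pi_v(j)\ge\pi_v(j-1)$ if $v\in S_j$, and $\pi_v(j)\le\pi_v(j-1)$ otherwise. Consequently

$$\partial\Psi/\partial v=\pi_v(j)\quad\text{at }x^j\qquad(0\le j\le T). \tag{6.2}$$

Since $M>K$, this derivative decides whether $v$ belongs to a steepest set at $x^j$ for $j<T$, whatever $F_1$ contributes.

(III) *Forcing the lengths.* Let $\sigma_j$ be the left derivative of $F_1+\Psi$ along step $j$, at its end. Let $\kappa$ be the value of $\partial\Psi/\partial s$ at $x^T$. These are integers. Choose an integer $D>K+|\kappa|$ so large that

$$B_j:=D+T-j-\sigma_j\ge1\qquad(1\le j\le T).$$

With $c_j$ the value of $\ell_j-t$ halfway through step $j$, put

$$\Gamma=\sum_{j=1}^T\big[(B_j+1)(\ell_j-t-c_j)_+-(\ell_j-t)\big].$$

Thus $\partial\Gamma/\partial\ell_j$ equals $-1$ before step $j$ and $B_j$ after it. Choose an integer $P$ larger than the sum of the absolute values of all hinge and linear coefficients in $\Psi$ and $\Gamma$. Let $H=2P+2D+2$, and define

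$$\Phi=F_1+\Psi+\Gamma+P|f-f'|-(P+D)(s-t)-(s'-t')+H\sum_i(q_i-p_i)_+. \tag{6.3}$$

The system of the lemma is $2\Phi$. It has integer weights and linear coefficients, and the same forced steps as $\Phi$.

We verify (F1) for step $j$, leaving out the barriers. The inner points are settled by (6.2). The derivative is negative at $s,s'$ and positive at $t,t'$, by the choice of $P$. It is negative at $\ell_i$ exactly when $i\ge j$, and positive otherwise. It is negative at the lower of $f,f'$ and positive at the upper. So $S_j$ is the only steepest set.

At the end of step $j$, the left derivative of $\Phi$ equals

$$\sigma_j+\big(B_j-(T-j)\big)+P-(P+D)-1=-1.$$

At that moment a term of weight at least 1, or a barrier, reaches its breakpoint. The right derivative is therefore at least 1. This proves (F2), so all $T$ steps are forced.

(IV) *Perturbing the data.* Now change all data slightly. The five trees contain no cycle. We can therefore shift the origins of the inner coordinates slightly, leaving those of the roots fixed, so that the data of all their edges are again exactly 0. This only moves the starting point and the remaining data by small amounts. Let $\nu$ and $\mu$ now denote the resulting constants in the two other terms of $F_1$.

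Carry out the prescription in (I) with these values. Each inner point other than a root is raised until it exactly reaches its parent, and the last eight steps have the new lengths $\nu$ and $\mu$. The positions $x^j$ depend continuously on the data.

We claim that, for a small enough perturbation, every residual has the same sign at every $x^j$ as before. Only the residuals which were zero need attention, and these belong to $F_1$ or to the barriers. During the first stage they are exactly the edges joining a point already raised to its parent, and they are still zero. During the last eight steps, each residual of $F_1$ or of a barrier is a fixed integer combination of $\mu$ and $\nu$. If it vanishes at $(3\sqrt5,3)$, then it vanishes identically. This proves the claim.

By fact (a) of Section 2, the $T$ steps remain forced. They put the points of $F$ exactly in state 0, with $a=4\mu$ and $b=4\nu$. For a small perturbation, $a>2b$.

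(V) *The infinite run.* Assume that the initial residuals are rationally independent. The numbers $\mu$ and $\nu$ are differences of the initial residuals of two disjoint pairs of terms, so $a/b$ is irrational. We show by induction that step $T+k+1$ is forced, has length $b_k$, raises $s$ but not $t$, and leads from state $k$ to state $k+1$.

As long as $s$ is raised and $t$ is not, the arguments of all hinges in $\Psi$ and $\Gamma$ stay positive. Their derivatives are thus the same as at $x^T$. So a steepest set contains $s,s'$ and excludes $t,t'$ and all $\ell_j,y_i,y_i'$. On the points of $F$ the derivative of $\Psi$ is zero, and Lemma 3 determines the set there.

It remains to consider $f$ and $f'$. Each length in the first stage is the absolute value of a current residual in the forest, and each later length lies in $\mathbb Z\mu+\mathbb Z\nu$. Hence all lengths so far are integer combinations of initial residuals of terms joining inner points. By independence, the residual of the term joining $f$ and $f'$ is not zero. The derivatives at these two points are therefore $P$ and $-P$, in some order. This proves (F1).

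Raise this set. Apart from the barriers, the derivative along the ray lies between

$$-K-|\kappa|-2P-D-1\qquad\text{and}\qquad K+|\kappa|-D-1.$$

It is thus negative and greater than $-H$. By Lemma 3, the first barrier is met after exactly the distance $b_k$. This proves (F2), and Lemma 3 gives state $k+1$.

By (3.1), the total length is at most $\lambda_1+\dots+\lambda_T+a+b$. This is bounded uniformly over all small perturbations. □

**7. Failure on a Set of Positive Measure.**

THEOREM 2. *There exist $m$ and $n$ with the following property. For every $\rho>1$ there are positive integer weights $\omega_{ij}$ and a non-empty open set $\mathcal U$ of $m\times n$ tables such that, for every $\mathbf Z\in\mathcal U$ whose entries are linearly independent over the rationals:*

(i) *median polish, begun with either the rows or the columns, arrives at a polished table with its first column polish;*

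(ii) *from there the cut algorithm makes infinitely many steps, all forced, and all the tables it produces are polished;*

(iii) *these tables converge, and the norm of the limit exceeds $\rho\,\min_{\alpha,\beta}\sum\omega_{ij}|z_{ij}-\alpha_i-\beta_j|$.*

*Remark.* The excluded tables lie in countably many hyperplanes. So (i)–(iii) occur with positive probability whenever the entries have an everywhere positive joint density, for instance under an additive model with independent normal errors. Some exceptional set is unavoidable. Rational tables are dense, and on them Kemperman's argument excludes an infinite run of forced steps.

*Proof.* Take the system of Lemma 4. We may assume that $\varepsilon<1$ and, after a shift of the coordinates, that the starting point is 0. Let $L>C+1$ be an integer. Replace $-2(s'-t')$ by the term $2|L-s'+t'|$, with $u(e)=s'$. Replace the rest of the linear part as in fact (c), by terms which do not involve $s'$, $t'$ or $L$. The conclusion of Lemma 4 persists, also when the data of the new terms are changed by less than $\varepsilon$.

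Form a table with one row for each point. For each term $e$ take a column, said to be *owned* by row $v(e)$. Give each row one or two further columns, so that it owns an odd number. The dimensions $m,n$ do not depend on $L$, and we require $L>2mn$. There are three kinds of cells.

* The *term cell* in row $u(e)$ and column $e$ has entry $c_e$ and weight $Lw_e$.
* The *anchor* of a column is its cell in the row which owns it. It has entry 0 and weight $\Omega$.
* Every other cell has entry 0 and weight 1.

Here $\Omega$ is an integer exceeding the total weight of all cells other than anchors. Let $\mathcal U$ consist of the tables which differ from this one by less than $\varepsilon/4$ in each entry.

The unique median of a column is its anchor entry, and that of a row is the middle one of its anchor entries. So the first column polish, whether or not a row polish precedes it, makes all anchors zero. Any table with zero anchors is polished, which proves (i).

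Each term cell now differs from $c_e$ by less than $\varepsilon$. It equals its original entry plus an integer combination of the original anchor entries. Hence the term cells are rationally independent, and Lemma 4 applies to the system $\Phi$ which has them as data.

While the anchors are zero, a set of lines which separates a column from its owner has positive slope. Every other set of lines corresponds to a set $S$ of points, and raising it keeps the anchors zero. Along such a move, each one-sided derivative of the norm differs from $L$ times that of $\Phi$ by at most $mn$. The derivatives of $\Phi$ are integers, so the strict inequalities in (F1) and (F2) hold for $\Phi$ with a margin of at least 1. Since $L>2mn$, they hold for the table too. This proves (ii). The tables converge because the total length of the steps is less than $C$.

In the limit, the cell of the term $2|L-s'+t'|$ alone contributes at least $2L(L-C-1)$ to the norm. On the other hand, take the first polished table and raise row $s'$, with the columns it owns, by $L$. The anchors stay zero, that cell becomes smaller than 1 in absolute value, and no other term cell changes. The cells of weight 1 are at most $L+1$ in absolute value. So the optimal norm is at most $C'L+mn(L+1)$, where $C'$ does not depend on $L$ or $\mathbf Z$. The first bound is quadratic in $L$ and the second is linear. Taking $L$ large gives (iii). □

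*Comments.* We have not tried to minimize the dimensions in either theorem; the table of Theorem 2 has 365 rows. The weights enter its proof in an essential way, since the barriers must dominate all other terms. In Section 4 weights were imitated by repeating entries, but rationally independent data have no repetitions. It thus remains open whether the cut algorithm, with medians chosen as endpoints of the median interval, stops for almost every table with equal weights.

## REFERENCES

BACKMAN, S. and HUYNH, T. (2018). Transfinite Ford–Fulkerson on a finite network, *Computability 7* 341–347. arXiv:1504.04363.

FORD, L. R., Jr. and FULKERSON, D. R. (1962). *Flows in Networks,* Princeton University Press, Princeton.

FUJISHIGE, S., MUROTA, K. and SHIOURA, A. (2015). Monotonicity in steepest ascent algorithms for polyhedral L-concave functions, *J. Oper. Res. Soc. Japan 58* 184–208.

HASSIN, R. (1983). The minimum cost flow problem: a unifying approach to dual algorithms and a new tree-search algorithm, *Math. Programming 25* 228–239.

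HIRIART-URRUTY, J.-B. and LEMARÉCHAL, C. (1993). *Convex Analysis and Minimization Algorithms I,* Springer-Verlag, Berlin.

KEMPERMAN, J. H. B. (1984). Least absolute value and median polish, in *Inequalities in Statistics and Probability,* IMS Lecture Notes–Monograph Series 5, 84–103.

TSENG, P. and BERTSEKAS, D. P. (1987). Relaxation methods for linear programs, *Math. Oper. Res. 12* 569–596.

TUKEY, J. W. (1977). *Exploratory Data Analysis,* Addison-Wesley, Reading, MA.

WOLFE, P. (1975). A method of conjugate subgradients for minimizing nondifferentiable functions, *Math. Programming Study 3* 145–173.

ZWICK, U. (1995). The smallest networks on which the Ford–Fulkerson maximum flow procedure may fail to terminate, *Theoret. Comput. Sci. 148* 165–170.
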